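# Violation-Free Decentralized Optimization with Coupled Constraints: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The $n$ nodes of a network minimize $\sum_i f_i(x_i)$ subject to $\sum_i(\mathbf A_ix_i-b_i)=0$, where node $i$ controls a bounded scalar $x_i$. When marginal costs can be observed only at operating points of the system, every gradient query must be feasible. We determine the cost of this requirement up to logarithmic factors.

For convex Lipschitz costs, $\widetilde\Theta(n^{1/3})$ feasible gradient queries are necessary and sufficient for high accuracy. More generally, suppose that the costs have condition number $\kappa_f$ and that queries may miss the feasible set by $\sigma$ in each coordinate. Then the complexity is
$$\widetilde\Theta\big(\min\{\sqrt{\kappa_f},\ n^{1/3},\ 1/\sigma\}\big).$$
Unrestricted queries correspond to $\sigma=1$, so feasibility raises the complexity from polylogarithmic to polynomial. We also find the optimal trade-off between gradient rounds and communication rounds. The lower bounds hold for randomized algorithms with arbitrary messages and need no linear-span assumption.

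## 1 Introduction

The subject of this paper is the problem
$$\min_{x_1\in I_1,\dots,x_n\in I_n}\ F(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\qquad\sum_{i=1}^n(\mathbf A_ix_i-b_i)=0. \tag{1}$$
Here $I_i\subset\mathbb R$ is a bounded interval, $f_i$ is convex, and $\mathbf A_i,b_i\in\mathbb R^m$. These data belong to node $i$ of a communication graph $\mathcal G$. We write $\mathcal X$ for the feasible set and $F^*$ for the optimal value.

Primal-dual methods for coupled constraints typically reach feasibility only in the limit. We study *violation-free* methods, for which the vector $x$ of query points lies in $\mathcal X$ whenever the nodes evaluate the derivatives $f_i'(x_i)$. This restriction arises in several settings.

- **Power dispatch.** The variables are generator outputs and line flows, and the constraints are the linearized balance equations. A marginal cost measured on the running grid is measured at a state that satisfies these equations.
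- **Traffic assignment.** The variables are link loads, and $f_i'(x_i)$ is the latency of link $i$. The minimizers of (1) are the Wardrop equilibria. Latencies can be observed only under an actual routing of the demand.
- **Coordination by a common signal.** All agents react to one vector $w$, such as a price list, and the objective is $\sum_i f_i(\langle a_i,w\rangle)$. The only available queries are the vectors $(\langle a_i,w\rangle)_i$ with $w$ admissible.

How many feasible queries are needed? Treating $F$ as a black box gives about $\min\{\sqrt{\kappa_f},n\}$. We show that separability replaces $n$ by $n^{1/3}$, and that no further polynomial improvement is possible.

**Paper organization.** Section 2 compares the results with earlier work, and Section 3 fixes the model. Section 4 develops the three components of the method. Section 5 states the upper and lower bounds, and Section 6 lists their limitations. The proofs are in the appendix.

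## 2 Related work and our contribution

For consensus problems, optimal rates were found by Scaman et al. (2017). Yarmoshik et al. (2025), whose paper is our starting point, did the same for general coupled affine constraints without local bounds. Building on Salim et al. (2022), they showed that $\Theta(\sqrt{\kappa_f}\log(1/\varepsilon))$ gradient rounds are optimal, and they determined the matrix and communication complexities. This theory has since been extended to mixed constraints (Yarmoshik et al., 2026; Obzherin et al., 2026). The iterates of the 2025 method need not be feasible. Its lower bound concerns linear-span algorithms and uses infinite-dimensional local variables, so it does not apply to scalar agents.

Methods that preserve a resource constraint at every step go back at least to Heal (1969) and Ho et al. (1980), and Xiao and Boyd (2006) analyzed their rates. Wu et al. (2023) and Liu et al. (2024) give violation-free methods for more general constraints. These works do not address the minimal number of queries. For atomic congestion games, Fearnley et al. (2015) distinguish queries that correspond to admissible loads from those that do not.

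To our knowledge, the best previous query bounds for violation-free methods come from general-purpose algorithms. Accelerated gradient methods with feasible iterates use $\widetilde O(\sqrt{\kappa_f})$ queries (Auslender and Teboulle, 2006), and cutting-plane methods use $\widetilde O(n)$ (Nemirovski and Yudin, 1983). Interior-point methods take $\widetilde O(\sqrt n)$ steps when barriers for the epigraphs of the $f_i$ are given (Nesterov and Nemirovskii, 1994). Dong et al. (2022) exploit separability to use $\widetilde O(n)$ calls to individual costs in total, but make these calls one after another.

**Table 1.** Gradient rounds for scalar agents, without logarithmic factors.

| Result | Queries | Upper bound | Matching lower bound |
|---|---|---|---|
| Yarmoshik et al. (2025), no local bounds | unrestricted | $\sqrt{\kappa_f}$ | not for scalar agents |
| Accelerated gradient | feasible | $\sqrt{\kappa_f}$ | not for scalar agents |
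| Cutting planes | feasible | $n$ | not for scalar agents |
| This paper | feasible | $\min\{\sqrt{\kappa_f},n^{1/3}\}$ | yes |
| This paper | within $\sigma$ of $\mathcal X$ | $\min\{\sqrt{\kappa_f},n^{1/3},1/\sigma\}$ | yes |

Our main contribution is a deterministic violation-free method with $\widetilde O(n^{1/3})$ gradient rounds. It needs neither smoothness nor strong convexity, and its bound does not involve $m$ or the conditioning of the constraints. We prove a matching lower bound on a single-commodity flow problem. For $n\ge\kappa_f^{3/2}$, the same instance shows that $\sqrt{\kappa_f}$ is the right order for violation-free methods even with scalar agents.

Several ingredients come from earlier work.

- Piecewise-linear surrogates for separable costs, refined around the current point, appear in Hochbaum and Shanthikumar (1990).
- We use level sets of a lower model (Lemaréchal et al., 1995) and analytic centers (Renegar, 1988).
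- Dividing steps into those that advance and those that repair one coordinate resembles width reduction (Christiano et al., 2011), where a cube root also appears.
- The lower bound is a pointer-chasing argument (Nisan and Wigderson, 1993). Its last step uses the binary-search test for monotonicity of Ergün et al. (2000).

## 3 Mathematical setting and assumptions

We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Throughout, $n\ge2$ and $\varepsilon\in(0,1)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(n/\varepsilon)$. An *$\varepsilon$-solution* is a point $\hat x\in\mathcal X$ with $F(\hat x)\le F^*+\varepsilon$.

**Assumption 1.** Each $I_i$ is a closed interval of length at most $1$, and $f_i$ is convex on $I_i$. At $t\in I_i$, the oracle returns a fixed subgradient $f_i'(t)\in[-1,1]$.

The two unit bounds are normalizations, obtained by rescaling $x$ and $F$.

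**Assumption 2.** The set $\mathcal X$ is nonempty. The graph $\mathcal G$ is undirected and connected, with diameter $D$.

The next assumption is used only where we say so.

**Assumption 3.** Each $f_i$ is $L_f$-smooth and $\mu_f$-strongly convex. We put $\kappa_f=L_f/\mu_f$.

An algorithm consists of $N_f$ gradient rounds and $N_c$ communication rounds, in an order fixed in advance.

- In a *gradient round*, every node $i$ chooses $x_i\in I_i$ and receives $f_i'(x_i)$. The vector $x$ is the *query* of that round.
- In a *communication round*, every node sends arbitrary messages to its neighbors.

Local computation is free, and the nodes know the graph and the parameters. At the end, node $i$ outputs $\hat x_i$.

For $\sigma\in[0,1]$, an algorithm is *$\sigma$-feasible* if, in every run, each query is within $\ell_\infty$-distance $\sigma$ of $\mathcal X$ and the output belongs to $\mathcal X$. Thus $\sigma=0$ means violation-free, and $\sigma=1$ places no restriction on queries. We read $1/0$ as $\infty$.

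## 4 Derivation of the algorithm

Suppose that we have a feasible point whose error is at most $E$. We move the origin to that point, so that
$$0\in\mathcal X\subset[-1,1]^n,\qquad F(0)-F^*\le E.$$
The task of this section is to reduce $E$ by a constant factor. Unless stated otherwise,
$$\tau=\frac{\varepsilon}{48n},\qquad\Lambda=\ln\frac6\tau .$$
To treat both signs of a coordinate together, we put $x_{n+i}=-x_i$ for $x\in\mathbb R^n$. The index $j$ ranges over $1,\dots,2n$.

### 4.1 A surrogate on the explored box

We maintain a *reach* $R\in\mathbb R^{2n}$ and the *explored box*
$$\mathcal B=\{x\in\mathbb R^n:\ x_j\le R_j\text{ for all }j\}.$$
Initially $R_j=\tau$. Each node also keeps a finite set of *knots*, at which it knows its derivative. After one gradient round at the origin, the only knot is $0$.

> **Algorithm 1: Probe$(x)$**
>
> 1. Make gradient rounds at $2^{-l}x$ for $l=0,\dots,\lceil\log_2(1/\tau)\rceil$.
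> 2. Node $i$ adds as knots those numbers $2^{-l}x_i$ that lie outside $[-R_{n+i},R_i]$.
> 3. Set $R_j:=\max\{R_j,x_j\}$ for all $j$.

If $x\in\mathcal X$, all these queries are feasible by convexity.

Let $k_i(u)$ be the knot of node $i$ that is closest to $u$ among those lying between $0$ and $u$. Define
$$h_i(t)=\int_0^t f_i'(k_i(u))\,du,\qquad H(x)=\sum_{i=1}^n h_i(x_i).$$

**Lemma 1.** *For any $\tau\in(0,1)$ and any sequence of probes at points of $\prod_iI_i$, the following hold.*

1. *$H$ is convex, and $H\le F-F(0)$ on $\mathcal X$.*
2. *A probe does not decrease $H$ anywhere. It leaves $H$ unchanged on the box explored before that probe.*
3. *Every $y\in\mathcal X\cap\mathcal B$ satisfies $F(y/2)\le F(0)+\tfrac12H(y)+2n\tau$.*

It is therefore enough to find a feasible point of the explored box at which $H$ is of order $-E$. Consider the level set
$$\mathcal L=\{x\in\mathcal X:\ H(x)\le-E/2\}.$$
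It is compact and convex, and it shrinks as probes are made. If it becomes empty, then $F(0)-F^*<E/2$ by Lemma 1.

### 4.2 Centering

The set $\mathcal L$ may lie far outside $\mathcal B$, and probing one of its points may remove that point from $\mathcal L$. We therefore build a weighted average $y$ that never leaves the region where $H$ is already final.

Let $P$ be the total weight of the average. Initially $y=0$ and $P=1$. Define the *slacks* $s_j$, and the *excess* $\Phi$ and *deficit* $\Psi$ of a point $x$, by
$$s_j=P(R_j-y_j),\qquad\Phi(x)=\sum_j\frac{(x_j-R_j)^+}{s_j},\qquad\Psi(x)=\sum_j\frac{(R_j-x_j)^+}{s_j}.$$

> **Algorithm 2: Center$(\omega)$**
>
> 1. Put $z_j(x)=\omega(x_j-R_j)/s_j$.
> 2. If some $x\in\mathcal L$ has $\max_jz_j(x)<1$, let $v$ maximize $\sum_j\ln(1-z_j(x))$ over such points, and *move*:
> $$y:=\frac{Py+\omega v}{P+\omega},\qquad P:=P+\omega.$$
> 3. Otherwise, let $v$ minimize $\max_jz_j(x)$ over $\mathcal L$.
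> 4. Call Probe$(v)$.

**Lemma 2.** *After any sequence of centering steps and probes at points of $\mathcal X$,*
$$y\in\mathcal X\cap\mathcal B,\qquad H(y)\le-\Big(1-\frac1P\Big)\frac E2,\qquad\tau\le s_j\le2P. \tag{2}$$
*Let primes denote the values after one such operation. Then*
$$s_j'\ge s_j+(R_j'-R_j). \tag{3}$$
*If the operation is a centering step that moves, then moreover*
$$s_j'\ge s_j\big(1+z_j(v)^-\big)+(R_j'-R_j). \tag{4}$$
*In particular, $\Phi(x)$ never increases for a fixed $x$.*

The next lemma shows that $T$ centering steps can absorb an excess of order $T^2$.

**Lemma 3.** *Let $0<\theta\le1$, and let $T\le4\sqrt n$ be a positive integer. Suppose that $\theta\Phi\le T^2/4$ on $\mathcal L$. Run Center$(\theta/T)$ $T$ times, and suppose that afterwards $\mathcal L\ne\emptyset$ and $P\le3$. Then $P$ has grown by at least $\theta/2$, and at the end*
$$\theta\Psi(x)\le8n\Lambda\qquad\text{for all }x\in\mathcal L.$$

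### 4.3 Exploration by mixtures

An average of many feasible points can extend the reach in many coordinates at once. The obstacle is cancellation: a large positive entry of one point may be erased by negative entries of the others. The deficit bound of Lemma 3 controls this effect.

**Lemma 4.** *Let $\mathcal W\subset\mathbb R^d$ be nonempty, compact and convex, and let $J\ge1$ be an integer. Suppose that every $w\in\mathcal W$ satisfies $\sum_jw_j^-\le S$ and $\max_jw_j\le2^J$. Then for each $\eta\in(0,1]$ there are points $w^1,\dots,w^q\in\mathcal W$, with $q=O(\eta^{-1}J^2\log(2d))$, such that the numbers $\rho_j=\max\{0,w^1_j,\dots,w^q_j\}$ satisfy*
$$\sum_{j=1}^d\frac{(w_j-\rho_j)^+}{1+\rho_j}\le\eta(d+S)+1\qquad\text{for all }w\in\mathcal W.$$

In our application, about $Q$ probes reduce the scaled excess $\theta\Phi$ to about $n/Q$. Lemma 3 requires it to be about $T^2$. Hence $QT^2\approx n$, and the choice $Q=T$ gives the cube root.

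Lemmas 1–4 are proved in Appendix A.

## 5 Main results

### 5.1 Algorithm

One node acts as the leader. It collects the data $\mathbf A_i,b_i,I_i$ once. Afterwards it announces the points to be probed and gathers the answers along a shortest-path tree.

> **Algorithm 3: Main algorithm**
>
> **Parameters:** $\varepsilon$ and an integer $T$ with $4\le T\le4\sqrt n$. Put $p=\lceil\log_2(2n/\tau)\rceil$ and $\eta=T^2/(160n\Lambda)$.
>
> Choose any $c\in\mathcal X$ and set $E:=n$. While $E>\varepsilon$, do the following.
>
> 1. Move the origin to $c$ and make a gradient round there. Initialize the knots, $R$, $y$ and $P$.
> 2. For $\theta=2^{-p},2^{-p+1},\dots,1$, run one *phase*, leaving this loop as soon as $\mathcal L=\emptyset$:
>    - run Center$(\theta/T)$ $T$ times;
>    - apply Lemma 4 to the image of $\mathcal L$ under the map $w_j(x)=\theta(x_j-R_j)/s_j$, choose preimages in $\mathcal L$ of $w^1,\dots,w^q$, and probe all of them.
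> 3. If $\mathcal L\ne\emptyset$, set $c:=c+y/2$.
> 4. Set $E:=23E/24$.
>
> **Output:** $c$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 3 is violation-free and returns an $\varepsilon$-solution of (1) with*
$$N_f=O\Big(\Lambda^3T+\Lambda^7\frac n{T^2}\Big),\qquad N_c=O(D\Lambda^2T).$$
*In particular, $T=\max\{4,\lceil n^{1/3}\rceil\}$ gives $N_f=\widetilde O(n^{1/3})$ and $N_c=\widetilde O(Dn^{1/3})$. The same bounds hold for every nonempty compact convex set $\mathcal X\subset\prod_iI_i$ known to the leader.*

The other two regimes are covered by simpler methods.

**Proposition 1.** *Let Assumptions 1 and 2 hold. In each of the following cases an $\varepsilon$-solution can be found with $N_c=O(DN_f)$.*

1. *Under Assumption 3, by a violation-free algorithm with $N_f=O(\sqrt{\kappa_f}\,\Lambda)$.*
2. *For $\sigma\ge1/n$, by a $\sigma$-feasible algorithm with $N_f=O(\Lambda^2/\sigma)$.*

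The first part is standard. Theorem 1 and Proposition 1 are proved in Appendices A.5 and A.6.

### 5.2 Lower bounds

For the lower bound we strengthen the algorithm. The nodes may share random bits, all of them know $\mathcal X$ in advance, and the oracle returns $f_i(x_i)$ as well as $f_i'(x_i)$.

**Theorem 2.** *Let $Q\ge1$, $\kappa_f\ge1$ and $\sigma\in[0,1]$, and let $D$ be an integer with $1\le D\le n/2$. There exist a graph of diameter $D$, constraints of the form (1), and a family of costs satisfying Assumptions 1–3, with the following property.*

*Suppose that a randomized $\sigma$-feasible algorithm with $N_f\le Q$ returns a $(1/n)$-solution with probability at least $1/2$ on every member of the family. Then*
$$\min\Big\{N_f,\ \frac{N_c}D\Big\}\ \ge\ \frac{\min\{\sqrt{\kappa_f},\ 1/\sigma,\ \sqrt{n/Q}\}}{256\log_2^2n}-3. \tag{5}$$

The proof is in Appendix B.

**Corollary 1.** *Let $\varepsilon\le1/n$ and $M=\min\{\sqrt{\kappa_f},n^{1/3},1/\sigma\}$. Under Assumptions 1–3, the optimal worst-case number of gradient rounds of a $\sigma$-feasible algorithm is $\widetilde\Theta(M)$.*

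*For every $Q\in[M,n]$, a budget of $\widetilde O(Q)$ gradient rounds allows*
$$N_c=\widetilde O\Big(D\min\big\{\sqrt{\kappa_f},\ 1/\sigma,\ \sqrt{n/Q}\big\}\Big).$$
*This matches (5) up to logarithmic factors and an additive $O(D)$.*

*Proof.* For the gradient lower bound, apply Theorem 2 with $Q=n^{1/3}$. Either $N_f>n^{1/3}$, or (5) holds with numerator $M$.

For the upper bounds, let $M'=\min\{\sqrt{\kappa_f},1/\sigma,\sqrt{n/Q}\}$. We claim that $M'\le Q$. If $Q\ge n^{1/3}$, then $\sqrt{n/Q}\le Q$. Otherwise $M\le Q<n^{1/3}$, so $M'\le M\le Q$.

If $M'$ equals one of its first two terms, use Proposition 1. Otherwise use Theorem 1 with $T=\max\{4,\lceil\sqrt{n/Q}\rceil\}$. In each case $N_f=\widetilde O(Q)$ and $N_c=\widetilde O(DM')$. Taking $Q=M$ gives the gradient upper bound. ∎

## 6 Limitations

The results concern oracle and round complexity, and we report no experiments. The leader learns the constraints, and a link may carry order $n$ numbers per gradient round. The proof of Lemma 4 uses a fixed-point theorem, and we do not claim that its points can be computed in polynomial time.

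Theorem 2 applies a fortiori to agents with vector variables. Theorem 1 extends to such agents when their costs are separable across coordinates, with $n$ then counting coordinates. It does not cover general vector agents. We have not optimized the logarithmic factors.

# Appendix

## A Missing proofs from Sections 4 and 5.1

### A.1 Proof of Lemma 1

The maps $k_i$ and $f_i'$ are nondecreasing, so $h_i$ is convex. For the remaining claims we consider $t\ge0$; the case $t\le0$ follows by reflection.

For $u\ge0$ we have $k_i(u)\le u$. Hence $h_i(t)\le\int_0^tf_i'(u)\,du=f_i(t)-f_i(0)$, which proves part 1.

New positive knots exceed the old reach $R_i$. They can only increase $k_i(u)$ for $u\ge0$, and they do not change it for $u\le R_i$. This proves part 2.

For part 3, we claim that each $u\in[2\tau,R_i]$ has a knot in $[u/2,u]$. This is vacuous initially. Note that $R_i$ is always either $\tau$ or a knot.

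Suppose that a probe raises the reach from $R_i$ to $x_i$, and let $u\in(R_i,x_i]$ with $u\ge2\tau$. Choose $l\ge0$ with $2^{-l}x_i\in(u/2,u]$. Since $2^{-l}\ge2^{-l}x_i>\tau$, this point was queried. If it exceeds $R_i$, it is a new knot. Otherwise $R_i\in(u/2,u)$, so $R_i>\tau$ and $R_i$ is a knot. The claim follows by induction.

Consequently $f_i'(k_i(u))\ge f_i'(u/2)$ on $[2\tau,R_i]$. For $u<2\tau$, the two sides differ by at most $2$. Thus for $t\in[0,R_i]\cap I_i$,
$$h_i(t)\ge\int_0^tf_i'(u/2)\,du-4\tau=2\big(f_i(t/2)-f_i(0)\big)-4\tau.$$
Summing over $i$ gives part 3. ∎

### A.2 Proof of Lemma 2

The relations (2) hold initially. We check each kind of operation.

A probe without a move leaves $y$ and $P$ unchanged. It also leaves $H(y)$ unchanged, by Lemma 1 and $y\in\mathcal B$. Moreover, $s_j'-s_j=P(R_j'-R_j)$, which gives (3).

Now consider a move. By convexity, $y'\in\mathcal X$. With the reach as it is *before* the probe,
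$$(P+\omega)(R_j-y_j')=s_j+\omega(R_j-v_j)=s_j\big(1-z_j(v)\big)>0.$$
So $y'$ lies in the old box. For the old surrogate, convexity and $v\in\mathcal L$ give
$$(P+\omega)H(y')\le PH(y)+\omega H(v)\le-(P+\omega-1)E/2.$$
The ensuing probe does not change $H(y')$, by Lemma 1.

After that probe we have $R_j'-v_j=(R_j-v_j)^+$. Therefore
$$s_j'=s_j+P(R_j'-R_j)+\omega(R_j-v_j)^+.$$
This implies (4), and hence (3).

Finally, (3) gives $s_j\ge\tau$. The bounds $R_j\le1$ and $y_j\ge-1$ give $s_j\le2P$. ∎

### A.3 Proof of Lemma 3

Put $\omega=\theta/T$, and fix a point $x$ of the final set $\mathcal L$. It belongs to $\mathcal L$ during all $T$ steps, and $\omega\Phi(x)\le T/4$ throughout. For a given step, write
$$\alpha_j=z_j(v),\qquad\beta_j=z_j(x).$$
Then $\omega\Phi(x)=\sum_j\beta_j^+$ at the start of that step.

Call the step a *hit* if $\min\{\alpha_j,\beta_j\}\ge1/2$ for some $j$.

**There are at most $T/2$ hits.** At a hit, the probe raises $R_j$ to $v_j$. The $j$-th term of $\omega\Phi(x)$ then drops from $\beta_j$ to at most $(\beta_j-\alpha_j)^+\le\beta_j-1/2$. No other term increases. Since $\omega\Phi(x)$ starts at $T/4$ or less, the claim follows.

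**Every step without a move is a hit.** In such a step, $a=\max_j\alpha_j\ge1$. Suppose that $\beta_j<a$ for all $j$ with $\alpha_j=a$. Then a small displacement of $v$ toward $x$ would reduce $\max_jz_j$, contrary to the choice of $v$. So some $j$ has $\beta_j\ge\alpha_j=a\geq 1$.

It follows that at least $T/2$ steps are not hits, and that each of them moves. In particular, $P$ grows by at least $\theta/2$.

**An inequality for steps that are not hits.** In such a step all $\alpha_j<1$. First-order optimality of $v$ in the direction $x-v$ gives
$$\sum_j\frac{\alpha_j-\beta_j}{1-\alpha_j}\le0. \tag{6}$$
We claim that each summand satisfies
$$\frac{\alpha-\beta}{1-\alpha}\ \ge\ \frac{\beta^-}{1+\alpha^-}-\ln(1+\alpha^-)-2\beta^+. \tag{7}$$
There are four cases.

- If $\alpha\le0$, the left side equals $(\beta^--\beta^+-\alpha^-)/(1+\alpha^-)$. Use $u/(1+u)\le\ln(1+u)$.
- If $\alpha>0\ge\beta$, the left side is at least $\beta^-$.
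- If $\alpha\ge\beta>0$, the left side is nonnegative.
- If $\beta>\alpha>0$, then $\alpha<1/2$, because the step is not a hit. The left side is at least $-2\beta$.

Combining (6) and (7), we obtain
$$\sum_j\frac{\beta_j^-}{1+\alpha_j^-}\le\sum_j\ln(1+\alpha_j^-)+\frac T2. \tag{8}$$

**Choice of a step.** By (4), $\ln(1+\alpha_j^-)\le\ln(s_j'/s_j)$ at every move. The slacks are nondecreasing and stay in $[\tau,6]$. So the sums $\sum_j\ln(1+\alpha_j^-)$ add up to at most $2n\Lambda$ over all moves. Among the steps that are not hits, there is therefore one where this sum is at most $4n\Lambda/T$.

Let $R,s,\alpha,\beta$ refer to that step, and let $R^e,s^e$ be the values after all $T$ steps. By (3) and (4),
$$s_j^e\ge s_j(1+\alpha_j^-)+(R_j^e-R_j).$$
Hence
$$\frac{\omega(R_j^e-x_j)^+}{s_j^e}\le\frac{\omega(R_j-x_j)^+}{s_j(1+\alpha_j^-)}+\omega=\frac{\beta_j^-}{1+\alpha_j^-}+\omega .$$
Sum over $j$, apply (8), and multiply by $T$. The final deficit satisfies
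$$\theta\Psi(x)\le4n\Lambda+\frac{T^2}2+2n\theta\le4n\Lambda+10n\le8n\Lambda,$$
where we used $T\le4\sqrt n$ and $\Lambda\ge\ln288>5$. ∎

### A.4 Proof of Lemma 4

We first choose a distribution on $\mathcal W$ together with target levels $r_j$. We then reach these levels with averages of samples.

**Target levels.** Let $\mathcal W_0\subset\mathcal W$ be a finite $1$-net in the $\ell_1$-norm. For a probability distribution $\nu$ on $\mathcal W_0$, put $a_j=1+\mathbb E_\nu w_j^-$. Let $r_j=r_j(\nu)$ be the least $r\ge0$ with
$$\mathbb E_\nu(w_j-r)^+\le\eta(a_j+r). \tag{9}$$
The left side minus the right side is continuous in $(\nu,r)$, strictly decreasing in $r$, and tends to $-\infty$ as $r\to\infty$. Thus $r_j$ is well defined and continuous in $\nu$. Equality holds in (9) at $r=r_j$ whenever $r_j>0$.

Define
$$\varphi_\nu(w)=\sum_j\frac{(w_j-r_j)^+}{1+r_j}.$$
Assign to $\nu$ the set of distributions supported on the maximizers of $\varphi_\nu$ over $\mathcal W_0$. This correspondence on a simplex has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\nu$. For this $\nu$,
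$$\max_{\mathcal W_0}\varphi_\nu=\mathbb E_\nu\varphi_\nu\le\eta\sum_j\frac{a_j+r_j}{1+r_j}\le\eta\sum_ja_j\le\eta(d+S).$$

The function $\varphi_\nu$ is $1$-Lipschitz in the $\ell_1$-norm, so it is at most $\eta(d+S)+1$ on $\mathcal W$. Each of its summands is nonincreasing in $r_j$. It therefore suffices to find points for which $\rho_j\ge r_j$ for all $j$.

**Reaching one level.** Fix $j$ with $r_j>0$, and drop the index. Put $b=2(a+r)\ge2$. Split the integral $\int_0^\infty\Pr(w>r+u)\,du$ at the points $b,2b,\dots,2^Jb$. Since $w\le2^J$, this gives
$$\frac{\eta b}2=\mathbb E_\nu(w-r)^+\le b\Pr(w>r)+\sum_{l=0}^{J-1}2^lb\,\Pr(w>2^lb).$$
Let $\gamma=\eta/(2J+2)$. Then either $\Pr(w>r)\ge\gamma$, or $2^l\Pr(w>2^lb)\ge\gamma$ for some $l<J$.

In the first case, a single sample exceeds $r$ with probability at least $\gamma$.

In the second case, draw $2^l$ independent samples and consider two events.

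- Some sample exceeds $2^lb$. This has probability at least $1-e^{-\gamma}\ge\gamma/2$.
- The negative parts of the samples sum to at most $2^{l+1}a$. This has probability at least $1/2$, by Markov's inequality.

Both events are increasing in the samples. Harris's inequality states that increasing events of independent real random variables are nonnegatively correlated. So both occur with probability at least $\gamma/4$. When they do, the average of the samples is at least $b-2a\ge r$.

**Reaching all levels.** For each $l=0,\dots,J-1$, draw $\lceil4\gamma^{-1}\ln(2d)\rceil$ independent averages of $2^l$ samples from $\nu$. These points lie in $\mathcal W$ by convexity, and there are $O(\eta^{-1}J^2\log(2d))$ of them. Each inequality $\rho_j\ge r_j$ fails with probability at most $1/(2d)$. Some outcome therefore satisfies all of them. ∎

### A.5 Proof of Theorem 1

Every probe is made at a point of $\mathcal X$, and every center $c$ belongs to $\mathcal X$. So the algorithm is violation-free.

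Assumption 1 gives $F(c)-F^*\le n$ initially. We show that one pass of the while loop preserves the inequality $F(c)-F^*\le E$. If $\mathcal L$ becomes empty during the pass, the error is already below $E/2$. Assume from now on that it stays nonempty.

A phase adds at most $\theta$ to $P$, so $P\le3$ throughout. We claim that every phase starts with
$$\theta\Phi\le T^2/4\quad\text{on }\mathcal L. \tag{10}$$
For the first phase, $\Phi\le2n/\tau$ and $\theta\le\tau/(2n)$, so (10) holds.

Suppose that (10) holds for some $\theta$, and consider the moment after the centering steps of that phase. By Lemmas 2 and 3, the vectors $w(x)$ with $x\in\mathcal L$ satisfy
$$\sum_jw_j^-\le8n\Lambda,\qquad\max_jw_j\le T^2/4.$$
Lemma 4 thus applies with $d=2n$, $S=8n\Lambda$ and $J=\lceil2\log_2T\rceil$.

Let primes denote the values after the exploration probes. Then $\theta(R_j'-R_j)/s_j=\rho_j$. By (3) and $\theta\le1$, we have $s_j'\ge s_j(1+\rho_j)$. For every $x$ that remains in $\mathcal L$, it follows that
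$$\theta\Phi'(x)\le\sum_j\frac{(w_j(x)-\rho_j)^+}{1+\rho_j}\le10n\Lambda\eta+1=\frac{T^2}{16}+1\le\frac{T^2}8.$$
This is (10) for $2\theta$, which proves the claim.

The last phase has $\theta=1$, so Lemma 3 gives $P\ge3/2$. By (2), $y\in\mathcal X\cap\mathcal B$ and $H(y)\le-E/6$. Lemma 1 and $E>\varepsilon$ now yield
$$F(y/2)\le F(0)-\frac E{12}+\frac\varepsilon{24}\le F(0)-\frac E{24}.$$
Hence the new center has error at most $23E/24$.

It remains to count rounds. There are $O(\Lambda)$ passes, each with $O(\Lambda)$ phases. A phase makes $T$ centering probes and $O(\eta^{-1}J^2\log n)=O(n\Lambda^4/T^2)$ exploration probes. Each probe takes $O(\Lambda)$ gradient rounds. This gives the bound on $N_f$.

The exploration points of a phase are announced together. A phase therefore needs $T+1$ exchanges with the leader, each lasting at most $2D$ communication rounds. This gives the bound on $N_c$. To fix the schedule in advance, unused gradient rounds can be filled with queries at $c$.

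The argument used only that $\mathcal X$ is nonempty, compact, convex and known to the leader. ∎

### A.6 Proof of Proposition 1

**Part 1.** We use the following known result (Auslender and Teboulle, 2006; Lan, 2020, Section 3.3). For an $L_f$-smooth convex function on a closed convex set, there is an accelerated gradient method whose queries and outputs lie in the set and which satisfies
$$F(x^k)-F^*\le CL_f\|x^0-x^*\|^2/k^2,$$
where $C$ is an absolute constant and $x^*$ is a minimizer.

Strong convexity gives $\|x^0-x^*\|^2\le2(F(x^0)-F^*)/\mu_f$. So $O(\sqrt{\kappa_f})$ steps halve the error, and $O(\Lambda)$ restarts suffice. The leader runs the method, using at most $2D$ communication rounds per query.

**Part 2.** Use Section 4.1 with $\tau=\sigma\varepsilon/(8n)$, and move the origin to the current feasible point. Probe the two vectors $\pm(\sigma,\dots,\sigma)$, each clipped to $\prod_iI_i$. All resulting queries are within distance $\sigma$ of $0\in\mathcal X$.

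The explored box now contains $\sigma x^*$. Let $y$ minimize $H$ over $\mathcal X\cap\mathcal B$. By Lemma 1 and convexity,
$$H(y)\le H(\sigma x^*)\le-\sigma\big(F(0)-F^*\big).$$
Part 3 of the same lemma gives
$$F(y/2)-F^*\le\Big(1-\frac\sigma2\Big)\big(F(0)-F^*\big)+\frac{\sigma\varepsilon}4.$$
After $O(\Lambda/\sigma)$ repetitions, the error is at most $\varepsilon$. Since $\sigma\ge1/n$, each repetition takes $O(\Lambda)$ gradient rounds and one exchange with the leader. ∎

## B Proof of Theorem 2

The notation of this appendix is independent of Section 4. Put
$$\ell=\log_2n,\qquad S=\min\{\sqrt{\kappa_f},\,1/\sigma,\,\sqrt{n/Q}\},\qquad K=\Big\lfloor\frac S{128\ell^2}\Big\rfloor.$$
If $K<2$, the right side of (5) is negative and there is nothing to prove. Assume that $K\ge2$.

Let $W=2^\lambda$ be the least power of two with $W\ge2^{11}KQ\ell^3$, and put $T=K\lambda$. We have $K^2Q\ell^4\le2^{-14}n$ and $W\le2^{12}KQ\ell^3$. These inequalities give $W\le n$, and then
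$$\lambda\le\ell,\qquad2WT\le n/2,\qquad T\le S/128. \tag{11}$$

### B.1 Example constraints

We define a directed flow network, which is distinct from the communication graph. Its vertices are the pairs $(t,u)$ with $0\le t\le T$ and $u\in\{0,1\}^\lambda$.

Number the bits of $u$ modulo $\lambda$, and let $u^{(t)}$ be $u$ with bit $t$ flipped. Layer $t\in\{1,\dots,T\}$ consists of the following $2W$ arcs:

- the *straight* arcs $(t-1,u)\to(t,u)$;
- the *crossing* arcs $(t-1,u)\to(t,u^{(t)})$.

The four arcs leaving $(t-1,u)$ and $(t-1,u^{(t)})$ form a *switch*.

Group the layers into $K$ consecutive *blocks* of $\lambda$ layers each. A block acts on every bit exactly once. Hence exactly one route through the block joins any given entry vertex to any given exit vertex.

Each arc $e$ is controlled by its own node, whose variable $x_e\in[0,1]$ is the flow on $e$. The coupled constraints are as follows:

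- one unit of flow leaves the source $(0,0^\lambda)$;
- no flow leaves any other vertex $(0,u)$;
- flow is conserved at all vertices with $0<t<T$.

Every feasible flow thus has total value $1$ on each layer.

By (11), at least $n/2$ nodes remain. These *spare* nodes have $I_i=[0,1]$ and do not enter the constraints.

### B.2 Example graph

Partition the nodes into classes $V_0,\dots,V_D$. The arcs of odd blocks go to $V_0$, and the arcs of even blocks go to $V_D$. Each intermediate class receives one spare node, and the other spare nodes go to $V_0$.

Two nodes are adjacent when their class indices differ by at most one. The diameter is $D$. We call $V_0$ and $V_D$ the two *sides*.

### B.3 Example functions

Give every switch an independent uniform bit. The bit declares either the two straight arcs or the two crossing arcs of the switch to be *free*. The other two arcs are *congested*.

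In each layer the free arcs define a bijection. Following them from the source gives the *hidden path*.

Put $\mu=1/(25T^2)$ and $\zeta=1/(16T)$. Define
$$f_e(s)=\begin{cases}\dfrac\mu2s^2,&e\text{ free},\\[2mm]\dfrac\mu2s^2+\dfrac{1-\mu}2\big((s-\zeta)^+\big)^2,&e\text{ congested}.\end{cases}$$
Spare nodes have the cost $\mu s^2/2$.

These functions are $1$-smooth and $\mu$-strongly convex, and their derivatives on $[0,1]$ lie in $[0,1]$. By (11), $\mu\ge1/\kappa_f$. So Assumptions 1–3 hold with $L_f=1$ and $\mu_f=1/\kappa_f$.

**Lemma 5.** *Every $(1/n)$-solution puts flow at least $1/2$ on each arc of the hidden path.*

*Proof.* Routing all the flow along the hidden path costs $\mu T/2$. By (11), $1/n\le1/(50T)=\mu T/2$. So a $(1/n)$-solution $\hat x$ has $F(\hat x)\le\mu T$. Since $(1-\mu)/2\ge1/4$, this gives
$$\sum_{e\text{ congested}}\big((\hat x_e-\zeta)^+\big)^2\le4\mu T.$$
Exactly $T$ congested arcs leave vertices of the hidden path. By the Cauchy–Schwarz inequality, their total flow is at most
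$$T\zeta+\sqrt{4\mu T^2}=\frac1{16}+\frac25<\frac12.$$
Flows are nonnegative and conserved. So each path arc carries at least $1$ minus this total. ∎

### B.4 Deriving the lower bound

By averaging, we can fix the random seed of the algorithm so that it succeeds with probability at least $1/2$ over the switch bits. We regard its output as one additional query. There are then at most $Q+1\le2Q$ queries.

**Inspections.** A query $x$ *inspects* a switch if $x_e\ge\zeta$ for one of its arcs. The oracle answers depend only on the bits of inspected switches.

By (11), $\sigma\le\zeta/2$. Each query is within distance $\sigma$ of a feasible flow, and that flow is at least $\zeta/2$ on every arc with $x_e\ge\zeta$. Hence a query inspects at most $2/\zeta=32T$ switches per layer. Over the whole run, the number of inspected switches in any one block is at most
$$64QT\lambda=64QK\lambda^2. \tag{12}$$
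This is the only place where feasibility of the queries is used.

**Stages.** We divide the queries into $r$ consecutive stages in either of two ways.

1. Every query is its own stage. Then $r=N_f+1$.
2. A gradient round preceded by $q$ communication rounds belongs to stage $\lfloor q/D\rfloor+1$, and the output forms one further stage. Then $r\le N_c/D+2$.

In both cases, the points chosen by one side during a stage are determined by the answers from earlier stages and by that side's own earlier answers in the current stage. For the second division, this holds because information needs $D$ communication rounds to pass between the sides, and because the answers of spare nodes do not depend on the bits. Fix either division.

Let $t_B$ be the first stage in which a switch of block $B$ lying on the hidden path is inspected. Put $t_B=\infty$ if there is no such stage. A pair of blocks $B'<B$ is an *inversion* if $t_B<\infty$ and $t_B\le t_{B'}$.

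**Lemma 6.** *Each fixed pair of blocks is an inversion with probability at most $1/(8\ell)$.*

*Proof.* Suppose first that $B'$ and $B$ have opposite parity.

Reveal the bits of the inspected switches one at a time, stage by stage. Within a stage, first reveal those inspected by the side holding $B$, in chronological order, and then those inspected by the other side. By the property of stages stated above, the next switch to be revealed is determined by the bits revealed so far. Conditionally on this history, the unrevealed bits are therefore independent and uniform.

Fix a history whose next switch $\Sigma$ lies in block $B$. Let $U$ be the event that the hidden path meets no revealed switch of block $B'$. We claim that
$$\Pr(U\text{ and the hidden path meets }\Sigma\mid\text{history})\le2/W. \tag{13}$$

To prove this, condition also on all bits outside block $B'$. This fixes the vertex at which the path enters $B'$. It also fixes a bijection from the exit vertices of $B'$ to the entry vertices of the layer containing $\Sigma$. Exactly two exit vertices lead to $\Sigma$, and each is reached by exactly one route through $B'$.

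If such a route contains a revealed switch, following it is incompatible with $U$. Otherwise it is followed with probability $2^{-\lambda}=1/W$. This proves (13).

Now suppose that $(B',B)$ is an inversion. Consider the moment just before a path switch of $B$ is revealed for the first time. All switches of $B'$ revealed by then were inspected in stages before $t_B$. Since $t_B\le t_{B'}$, none of them lies on the path. So the event in (13) occurs at that moment.

A union bound over the reveals in block $B$, counted in (12), shows that an inversion has probability at most
$$\frac{128QK\lambda^2}W\le\frac1{16\ell}.$$

Finally, let $B'$ and $B$ have the same parity, and put $C=B'+1$. If $(B',B)$ is an inversion, then either $t_B\le t_C$ or $t_C<t_B\le t_{B'}$. So $(C,B)$ or $(B',C)$ is an inversion. Both pairs have opposite parity, and the lemma follows. ∎

**Few inversions force many stages.** Arrange the blocks $1,\dots,K$ in a balanced binary search tree. Each block has at most $\log_2K\le\ell$ proper ancestors. Call a block *bad* if it forms an inversion with one of its ancestors, and *good* otherwise.

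By Lemma 6, the expected number of bad blocks is at most $K/8$. By Markov's inequality, more than $K/2$ blocks are good with probability at least $3/4$.

If the algorithm succeeds, then by Lemma 5 its output inspects the whole hidden path, so every $t_B$ is finite. Success has probability at least $1/2$. There is therefore a choice of bits for which all $t_B$ are finite and more than $K/2$ blocks are good.

For this choice, let $B_1<B_2$ be good blocks, and let $C$ be their lowest common ancestor. Then $B_1\le C\le B_2$. Goodness gives $t_{B_1}<t_C$ unless $C=B_1$, and $t_C<t_{B_2}$ unless $C=B_2$. In all cases $t_{B_1}<t_{B_2}$.

The good blocks thus have distinct stage numbers, and so $r>K/2$. Applying this to both divisions into stages, we obtain
$$\min\Big\{N_f+1,\ \frac{N_c}D+2\Big\}>\frac K2\ge\frac S{256\ell^2}-\frac12.$$
This implies (5). ∎
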